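\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The number of components and the possible shapes of limit laws under boundary constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $b$ parameters are constrained to be nonnegative and lie on or near the boundary, the estimator of an unconstrained parameter has a limit law which is a mixture of $2^b$ skew-normal distributions. We study how far this description can be simplified, in the worst case over the Hessian $W$ and the covariance matrix $\Sigma$. For a quasi-likelihood with parameter within $O(n^{-1/2})$ of the boundary, a single coordinate can need all $2^b$ components, even if arbitrary unimodal components are allowed. It can need more than $2^{b-3}$ merely to be approximated within $1/4$ in total variation. For a correctly specified likelihood near the boundary, the density can have $\mathsf F_{b+3}-1$ modes, where $\mathsf F_k$ is the $k$th Fibonacci number. Exponential lower bounds also hold exactly on the boundary. We then characterise the laws that arise as $b$ varies. If the eigenvalues of $W\Sigma$ differ by a factor of at most $\kappa$, the weak closure of the standardised limit laws of one unconstrained coordinate is exactly the set of laws less dispersed than a normal with variance $(\kappa+1)^2/(4\kappa)$. For targets with bounded median and a parameter on the boundary, the worst-case Wasserstein error attainable with $b$ constraints has exact order $b^{-1/2}$.

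\noindent\emph{Some key words:} Cyclic polytope, Dispersive order, Multimodality, Quasi-likelihood, Skew-normal mixture.
\end{abstract}

\section{Introduction}

An estimator computed under inequality constraints is not, in general, asymptotically normal when the population parameter is on the boundary. Its limit is the projection of a Gaussian vector onto a cone (Chernoff, 1954; Self and Liang, 1987; Geyer, 1994; Andrews, 1999). Lee, Bhattacharya and Subba Rao (2026) recently made the law of this projection explicit for any number $b$ of sign constraints and for a general quasi-likelihood. They show that even a coordinate which is not constrained has a limit law that mixes $2^b$ skew-normal distributions, and they observe numerically that one constraint can already make this law bimodal. In this paper we ask whether a shorter description exists, and which shapes the law can take.

Earlier work on these questions falls into two strands. The first concerns individual coordinates. Barnabani (2008) computes their laws when one or two parameters are on the boundary. For a Gaussian likelihood, imposing one or two true inequalities cannot increase the mean squared error of a linear functional (Rueda and Salvador, 1995), whereas imposing five can (Shinozaki and Chang, 1999). Freyberger and Kappenberg (2026) study how the risk depends on the metric of the projection. These results concern either few constraints or second moments.

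The second strand allows many constraints and finds that the limit becomes simpler. For a correctly specified likelihood, the null law of the likelihood ratio statistic needs only $b+1$ chi-square components. It is also approximately normal when the cone has large statistical dimension (Goldstein et al., 2017; Han et al., 2022). One might expect something similar for a coordinate of the estimator, particularly as its $2^b$ components are governed by only $O(b^2)$ numbers. We show that neither simplification is available in general. We know of no earlier lower bound on the number of components, or characterisation of the possible laws.

Our contributions are as follows. In Section~\ref{sec:number} we show that $2^b$ is exactly the worst-case number of unimodal components for a quasi-likelihood near the boundary. We give exponential lower bounds for correctly specified likelihoods, for parameters exactly on the boundary, and for approximate representations. We also find the exact number of point masses that the law can develop in a limit with $b$ fixed. This number is $2^{b-1}$ in general, but its exponential growth rate drops to the golden ratio under any fixed bound on the misspecification. In Section~\ref{sec:shape} we let $b$ vary. We show that, up to weak limits, a bound on dispersion is the only restriction on the law. We identify the sharp constant in that bound and the sharp rate of approximation for a parameter on the boundary. All proofs are in the appendix.

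Several ingredients are borrowed. Quadratic programmes are known to admit exponentially long pivoting or solution paths (Fathi, 1979; Mairal and Yu, 2012), although this does not by itself say anything about a distribution. We use the sawtooth functions of Telgarsky (2016) and Yarotsky (2017), and a hyperbolic version of the folding of Ben-Tal and Nemirovski (2001). The use of geometrically decreasing weights to turn an energy minimisation into a feedforward computation appears in Xie and Seung (2003). Counting unimodal components is the subject of Baryshnikov and Ghrist (2011). The dispersion bound itself is a short consequence of Gaussian isoperimetry and Wielandt's inequality; what is new in Section~\ref{sec:shape} is its converse and the rate.

\section{The number of components in the limiting mixture}\label{sec:number}

\subsection{Notation and preliminary results}

Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $G$ is a standard normal vector. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$.

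Let $1\le b<p$ and $B=\{1,\ldots,b\}$. Let $W$ and $\Sigma$ be positive definite $p\times p$ matrices, and let $\xi\in(-\infty,0]^b$. We study
\begin{equation}\label{eq:model}
\widehat\delta=\argmin_{\delta\in\R^p:\ \delta_B\ge\xi}\,(\delta-\widetilde\delta)^\top W(\delta-\widetilde\delta),
\qquad \widetilde\delta\sim N(0,\Sigma),\qquad Y=\widehat\delta_p .
\end{equation}
This is the usual limit of $\sqrt n(\widehat\theta-\theta_0)$ under the constraint $\theta_B\ge0$ when $\theta_{0,B}=-\xi/\sqrt n$. Here $W$ is the expected Hessian of the loss and $\Sigma$ is the asymptotic covariance of the unconstrained estimator. The case $\xi=0$ is that of a fixed parameter on the boundary. Every triple $(W,\Sigma,\xi)$ occurs in a statistical model. Indeed, for independent $X_i\sim N(\theta_0,\Sigma)$ and the loss $\sum_i(X_i-\theta)^\top W(X_i-\theta)/(2n)$, the law of $\sqrt n(\widehat\theta-\theta_0)$ is that of $\widehat\delta$ for every $n$.

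We measure misspecification by the ratio of the largest to the smallest eigenvalue of $W\Sigma$. This ratio is unchanged by linear reparametrisation, and equals one for a correctly specified likelihood.

\begin{definition}
For $1\le\kappa\le\infty$, let $\F_b(\kappa)$ be the set of laws of $Y$ in \eqref{eq:model} over all $p>b$, all $\xi\le0$, and all $(W,\Sigma)$ with $\Sigma_{pp}=1$ and eigenvalue ratio at most $\kappa$. Let $\F_b^0(\kappa)$ be the subset obtained with $\xi=0$.
\end{definition}

Thus $Y$ would be standard normal if the constraints were dropped. Both families increase with $b$, since we may append an independent constrained coordinate.

For $C\subseteq B$, let $R_C$ be the set of values of $\widetilde\delta$ for which $\{j\in B:\widehat\delta_j>\xi_j\}=C$. Let $\delta^{(C)}$ minimise the objective in \eqref{eq:model} subject only to $\delta_j=\xi_j$ for $j\in B\setminus C$. By Theorem 2.1 of Lee et al.\ (2026), the sets $R_C$ are convex, each $\delta^{(C)}$ is affine in $\widetilde\delta$, and
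\begin{equation}\label{eq:cells}
\widehat\delta=\sum_{C\subseteq B}\delta^{(C)}I(\widetilde\delta\in R_C).
\end{equation}
Their skew-normal components are the laws of $Y$ given $\widetilde\delta\in R_C$. We call a law \emph{unimodal} if its distribution function is convex to the left of some point, its mode, and concave to the right.

\begin{lemma}\label{lem:basic}
Every law in $\F_b(\kappa)$ arises with $p=b+1$ and the same $\xi$. It has a smooth density and is a mixture of at most $2^b$ unimodal laws.
\end{lemma}

\subsection{Lower bounds for exact and approximate representations}

The following notion certifies both a mode and the need for a separate component.

\begin{definition}
Let $\mu$ be a locally finite measure on $\R$, and let $\bar\mu(I)$ be the mass of an interval $I$ divided by its length. A \emph{peak} of $\mu$ is a triple of disjoint bounded intervals $J<I<J'$ of positive length, with $I$ open and $J,J'$ closed, such that
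\[
\bar\mu(I)>\bar\mu(J)+\bar\mu(J').
\]
Its \emph{hull} is the smallest interval containing all three. We write $\pk(\mu)$ for the largest number of peaks with disjoint hulls.
\end{definition}

This number is unchanged by changes of location and scale. A law $\mu$ is not a mixture of fewer than $\pk(\mu)$ unimodal laws, and if it has a continuous density, that density has at least $\pk(\mu)$ local maxima (Lemma~\ref{lem:peaks}). Let $\mathsf F_1=\mathsf F_2=1,\mathsf F_3=2,\ldots$ be the Fibonacci numbers.

\begin{theorem}\label{thm:peaks}
For every $b\ge1$:
\begin{itemize}
\item[(i)] the maximum of $\pk(\mu)$ over $\F_b(\infty)$ is exactly $2^b$;
\item[(ii)] some $\mu\in\F_b^0(\infty)$ has $\pk(\mu)\ge2^{b-4}$;
\item[(iii)] some $\mu\in\F_b(1)$ has $\pk(\mu)\ge\mathsf F_{b+3}-1$;
\item[(iv)] some $\mu\in\F_b^0(1)$ has $\pk(\mu)\ge2^{\lfloor b/2\rfloor-4}$.
\end{itemize}
\end{theorem}

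By part (i), not one term can be saved in general from the mixture in Section 2.4 of Lee et al.\ (2026), whichever unimodal family replaces the skew-normal. By part (ii), their Theorem 2.3, which treats $\xi=0$, can be shortened by a factor of at most 16 in the worst case. The bounds in part (iii) are $2,4,7,12,20,33,54,\ldots$, so a correctly specified likelihood attains $2^b$ for $b\le2$.

We indicate where the peaks come from. With widely separated weights in $W$, the constrained coordinates are in effect fitted one after another, and each applies $t\mapsto t_+$ to an affine function of its predecessors. Each constraint can therefore fold the real line once, and $b$ folds give $2^b$ pieces. For a correctly specified likelihood we obtain a fold from two constraints, which gives (iv). Part (iii) uses a different mechanism.

\begin{example}
Project a standard normal vector onto the thin wedge $\{x\in\R^2:-4+2\eps x_2\le x_1\le4+\eps x_2\}$. For small $\eps$, the first coordinate has a peak near $0$ from the interior, peaks near $\pm4$ from the edges, and an atom at $12$ from the vertex. A small perturbation makes $x_1$ an unconstrained coordinate and keeps all four peaks (Lemma~\ref{lem:lift}). For general $b$ we use a polyhedron whose nested sections are dual to cyclic polytopes, and collect one peak from each vertex of each section.
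\end{example}

Some of these peaks carry very little probability. The next result shows that discarding such peaks does not remove the exponential growth. Total variation distance means $\sup_A|\mu(A)-\nu(A)|$.

\begin{theorem}\label{thm:tv}
For $b\ge3$, some $\mu\in\F_b(\infty)$ is at total variation distance more than $1/4$ from every mixture of at most $2^{b-3}$ unimodal laws. For $b\ge2$, the same holds for some $\mu\in\F_b(1)$ with $2^{\lfloor b/2\rfloor-1}$ in place of $2^{b-3}$.
\end{theorem}

\subsection{Case that the peaks collapse to point masses}

A peak which becomes arbitrarily narrow while retaining its probability gives an atom in the weak closure of $\F_b(\kappa)$. We can count such peaks exactly for every $\kappa$. Let $V_b$ be the largest number of vertices of a polytope, of any dimension, with at most $b$ facets.

\begin{theorem}\label{thm:atoms}
Let $b\ge2$. The largest number of atoms of a probability law in the weak closure of $\F_b(\kappa)$ is
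\[
V_b\quad\text{if }1\le\kappa<\infty,\qquad\qquad 2^{b-1}\quad\text{if }\kappa=\infty .
\]
Moreover, $V_b^{1/b}\to(1+\sqrt5)/2$ as $b\to\infty$.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:atoms} shows that, for point masses, the golden ratio appearing in Theorem~\ref{thm:peaks}(iii) is the true growth rate. We have not determined whether it is also the growth rate of the maximum of $\pk$ over $\F_b(1)$, for which our only upper bound is $2^b$. All the lower bounds concern the worst case, and the matrices that we construct may be badly conditioned.
\end{remark}

\section{The laws that arise when the number of constraints grows}\label{sec:shape}

For $L>0$, let $\D(L)$ be the set of laws of $T(Z)$, where $T$ is nondecreasing and $L$-Lipschitz. Equivalently, the quantiles $q_\alpha$ of the law satisfy
\[
q_\beta-q_\alpha\le L\{\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\}\qquad(0<\alpha<\beta<1).
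\]
These are the laws less dispersed than $N(0,L^2)$ in the sense of Bickel and Lehmann (1979). Put
\[
L_\kappa=\frac{\kappa+1}{2\sqrt\kappa},
\]
so that $L_\kappa^2$ is the Kantorovich constant and $L_1=1$.

\begin{theorem}\label{thm:closure}
For $1\le\kappa<\infty$, the weak closures of $\bigcup_b\F_b(\kappa)$ and of $\bigcup_b\F_b^0(\kappa)$ both equal $\D(L_\kappa)$. For $\kappa=\infty$, both consist of all probability laws on $\R$.
\end{theorem}

\begin{example}
Consider correctly specified likelihoods with a fixed parameter on the boundary. The standardised limit law of an unconstrained coordinate can be arbitrarily close to any point mass, or to $N(a,\sigma^2)$ for any $a$ and any $\sigma\le1$. It can approach the uniform law on an interval if and only if the interval has length at most $\sqrt{2\pi}$. It cannot approach an exponential law, or a law whose support is not an interval.
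\end{example}

The theorem gives the best guarantees on spread that hold uniformly in $b$.

\begin{corollary}\label{cor:interval}
Let $\kappa<\infty$, and let $Y$ have a law in $\F_b(\kappa)$ with median $y_0$. Then $\operatorname{var}(Y)\le L_\kappa^2$ and
\[
\pr\{|Y-y_0|\le L_\kappa\Phi^{-1}(1-\alpha/2)\}\ge1-\alpha\qquad(0<\alpha<1).
\]
In neither statement can $L_\kappa$ be replaced by a smaller constant independent of $b$, even when $\xi=0$.
\end{corollary}

We next find how many constraints are needed to produce a given shape. Let $d_1(\mu,\nu)$ be the Wasserstein distance, that is, the least value of $\E|Y-Y'|$ over couplings of $Y\sim\mu$ and $Y'\sim\nu$.

\begin{theorem}\label{thm:rate}
Let $1\le\kappa<\infty$ and $A\ge1$, and let $\D_A$ consist of the laws in $\D(L_\kappa)$ whose median is at most $AL_\kappa$ in absolute value. There is a constant $c_A$, depending only on $A$, such that for all $b\ge1$,
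\[
\frac{L_\kappa}{400\sqrt{b+1}}\ \le\ \sup_{\nu\in\D_A}\ \inf_{\mu\in\F_b^0(\kappa)}d_1(\mu,\nu)\ \le\ \frac{c_AL_\kappa}{\sqrt b}.
\]
\end{theorem}

The construction behind the upper bound is as follows. A nondecreasing $1$-Lipschitz function has the form $z\mapsto\argmin_x\{(x-z)^2/2+f(x)\}$ for a convex penalty $f$ (Moreau, 1965). We must imitate this penalty with a cone. About half of the constraints are plain sign constraints, and the sum of the corresponding estimates acquires a large and nearly deterministic bias, as in Shinozaki and Chang (1999). This bias presses the estimator against the remaining constraints, which trace the graph of $f$. Their total Lagrange multiplier is then nearly constant, with relative fluctuations of order $b^{-1/2}$, so they act on $x$ as the penalty $f$.

\appendix

\section{Background results}

We use the following published results.

\begin{itemize}
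\item[(A1)] If $S$ is closed and $\pr(G\in S)\ge\Phi(z)$, then $\pr\{\operatorname{dist}(G,S)\le t\}\ge\Phi(z+t)$ for $t\ge0$ (Borell, 1975; Sudakov and Tsirelson, 1978).

\item[(A2)] Marginals of a log-concave density are log-concave (Pr\'ekopa, 1973).

\item[(A3)] For each matrix $A$ there is a constant $c$ such that $\operatorname{dist}(x,\{x':Ax'\ge\xi\})\le c\,|(\xi-Ax)_+|$ for all $x$ and all $\xi$ for which the set is nonempty (Hoffman, 1952).

\item[(A4)] Write $K_n\to K$ if every point of $K$ is a limit of points $x_n\in K_n$, and every cluster point of a sequence $x_n\in K_n$ lies in $K$. Any sequence of closed convex subsets of $\R^p$ containing $0$ has a subsequence converging to such a set. If $K_n\to K$, the Euclidean projections $\Pi_{K_n}$ converge pointwise to $\Pi_K$. If also $H$ is a subspace with $K+H=\R^p$, then $K_n\cap H\to K\cap H$ (Rockafellar and Wets, 1998, 4.9, 4.18 and 4.32).

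\item[(A5)] Call $S\subseteq B$ a \emph{Gale set} if any two elements of $B\setminus S$ are separated by an even number of elements of $S$. For $1\le k<b$, the points $(i,i^2,\ldots,i^k)$, $i\in B$, have a $k$-dimensional convex hull, and the index sets of its facets are the Gale sets of size $k$. No $k$-dimensional polytope with at most $b$ facets has more vertices than there are Gale sets of size $k$ (McMullen, 1970; Ziegler, 1995, Theorems 0.7 and 8.23).
\end{itemize}

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:peaks}
Let $\mu$ be a locally finite measure on $\R$.
\begin{itemize}
\item[(i)] If $\mu_n\to\mu$ vaguely, each peak of $\mu$ is a peak of $\mu_n$ for large $n$.
\item[(ii)] Every neighbourhood of an atom of $\mu$ contains the hull of a peak.
\item[(iii)] If $\mu$ is a mixture of $k$ unimodal laws, then $\pk(\mu)\le k$. If $\mu$ has a continuous density, that density has at least $\pk(\mu)$ local maxima.
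\item[(iv)] Let probability laws $\mu_n$ converge weakly to $\mu$. Suppose that $\mu$ has distinct atoms $a_1,\ldots,a_r$ whose total mass exceeds $c$ after any $k$ of them are deleted. Then, for large $n$, the law $\mu_n$ is at total variation distance more than $c$ from every mixture of at most $k$ unimodal laws.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from $\liminf\mu_n(I)\ge\mu(I)$ for open $I$ and $\limsup\mu_n(J)\le\mu(J)$ for compact $J$. For (ii), fix $J$ and $J'$ on either side of the atom and shrink $I$ around it.

For (iii), a unimodal law $\nu$ whose mode is outside the hull of a peak has a monotone density on that hull. Hence $\bar\nu(I)\le\bar\nu(J)+\bar\nu(J')$. This inequality is linear in $\nu$, so each hull contains the mode of some component. A continuous density is larger at some point of $I$ than at some point of $J$ and some point of $J'$, so it has a local maximum inside the hull.

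For (iv), fix an integer $q$. Choose $\eta$ so that the closed intervals $H_j$ with centre $a_j$ and radius $(2q+1)\eta$ are disjoint, and let $I_j=(a_j-\eta,a_j+\eta)$. Given a mixture $\nu$, let $S$ index those $H_j$ which contain none of its at most $k$ modes. Monotonicity gives $\nu(I_j)\le\nu(H_j)/(q+1)$ for $j\in S$, so $\nu(\bigcup_SI_j)\le1/(q+1)$. On the other hand, $\mu_n(\bigcup_SI_j)\ge\sum_S\mu\{a_j\}-o(1)$, uniformly over the finitely many sets $S$. Now take $q$ large.
\end{proof}

The next lemma lets us use arbitrary polyhedra and arbitrary linear functionals. The constraints may be linearly dependent or repeated.

\begin{lemma}\label{lem:lift}
Let $K=\{x\in\R^q:a_j^\top x\ge\xi_j,\ j\in B\}$ with $\xi\le0$. Let $(W,\Sigma)$ have eigenvalue ratio at most $\kappa$, and let $v^\top\Sigma v=1$. Let $x^*$ be the projection of $X\sim N(0,\Sigma)$ onto $K$ in the metric $W$. Then the law of $v^\top x^*$ is a $d_1$-limit of laws in $\F_b(\kappa)$, and of laws in $\F_b^0(\kappa)$ if $\xi=0$.
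\end{lemma}

\begin{proof}
Scale $W$ so that $1$ is an eigenvalue of $W\Sigma$. Append a variable $e\in\R^b$ with identity weight and independent data $E\sim N(0,I_b)$; this leaves the eigenvalue ratio unchanged. For $\eta>0$, impose the constraints $a_j^\top x+\eta e_j\ge\xi_j$. These $b$ linear forms and $v^\top x$ are linearly independent. Taking them as the first $b$ and the last coordinates gives a problem of the form \eqref{eq:model}.

Let $(x_\eta,e_\eta)$ be its solution. The origin is feasible, so the weighted norm of the solution is at most that of $(X,E)$. The point $x_\eta$ is the projection of $X$ onto the nonempty set $\{x:a_j^\top x\ge\xi_j-\eta e_{\eta,j},\ j\in B\}$. By (A3), the distance from $x^*$ to this set is $O(\eta)$. Every cluster point of $x_\eta$ as $\eta\to0$ therefore lies in $K$ and is no further from $X$ than $x^*$ is. Thus $x_\eta\to x^*$, and dominated convergence gives convergence in mean.
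\end{proof}

Call $g:\R^q\to\R$ a \emph{$b$-gate function} if there are affine functions $\ell_1,\ldots,\ell_{b+1}$ such that
\[
u_j=|\ell_j(z,u_1,\ldots,u_{j-1})|\quad(j\le b),\qquad g(z)=\ell_{b+1}(z,u_1,\ldots,u_b).
\]
Call it \emph{homogeneous} if all the $\ell_j$ are linear.

\begin{lemma}\label{lem:gates}
Let $g$ be a $b$-gate function. There are problems \eqref{eq:model}, indexed by $\eps$ and without the normalisation $\Sigma_{pp}=1$, in which $Y$ converges in law to $g(G)-g(0)$ as $\eps\to0$. If $g$ is homogeneous, then $\xi=0$. If $q=1$, then $\Sigma_{pp}\to g'(0+)^2$.
\end{lemma}

\begin{proof}
Let $p=b+1$. Replacing $\ell_j$ by $-\ell_j$ where necessary, we may assume that its value is nonnegative at $z=(t,0,\ldots,0)$ for all small $t\ge0$ and all $j\le b$. Put $h_j=(\ell_j)_+$ and $h_p=g$. Since $u_j=2h_j-\ell_j$, the vector $h=h^0(z)$ solves
\begin{equation}\label{eq:net}
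h_j=\{(c+Az+Nh)_j\}_+\quad(j\le b),\qquad h_p=(c+Az+Nh)_p
\end{equation}
for a vector $c$, a matrix $A$ and a strictly lower triangular matrix $N$. Here $c=0$ if $g$ is homogeneous. Let $\Lambda=I-N$. Our choice of signs gives $h^0(z)=\Lambda^{-1}(c+Az)$ at the points $z$ above. In particular, $\theta=h^0(0)=\Lambda^{-1}c$ has $\theta_B\ge0$, and $(\Lambda^{-1}A)_p=g'(0+)$ when $q=1$.

With $E\sim N(0,I_p)$ independent of $G$, set
\[
\xi=-\theta_B,\qquad\widetilde\delta=\Lambda^{-1}(AG+\eps E),\qquad
W=\Lambda^\top\operatorname{diag}(\eps,\eps^2,\ldots,\eps^p)\Lambda .
\]
Then $W$ and $\Sigma$ are positive definite, and the claims about $\xi$ and $\Sigma_{pp}$ hold.

The vector $h=\theta+\widehat\delta$ minimises $\sum_j\eps^je_j^2$ over $h_B\ge0$, where $e=\Lambda h-c-AG-\eps E$. Put $\gamma_j=e_j-\sum_{k>j}\eps^{k-j}N_{kj}e_k$. The optimality conditions are $h_j=(h_j-\gamma_j)_+$ for $j\le b$ and $\gamma_p=0$. Hence $h$ solves \eqref{eq:net} at $z=G$, with $c_j$ perturbed by
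\[
\omega_j=\eps E_j+\sum_{k>j}\eps^{k-j}N_{kj}e_k .
\]
For fixed $(G,E)$ we have $|\omega|=O\{\eps(1+|h|)\}$. Since \eqref{eq:net} is a finite recursion of Lipschitz maps, $|h-h^0(G)|=O(|\omega|)$. These two bounds give $h\to h^0(G)$, so $Y=h_p-\theta_p\to g(G)-g(0)$.
\end{proof}

\begin{lemma}\label{lem:gates2}
Let $g$ be a homogeneous $k$-gate function, and suppose that the law of $g(G)$ has $r$ peaks with disjoint hulls. Then some $\mu\in\F^0_{2k}(1)$ has $\pk(\mu)\ge r$.
\end{lemma}

\begin{proof}
For $j\le k$, set $z=0$, $u_i=0$ for $i<j$ and $u_j=1$, and compute the later gates by their recursion. Let $c_j$ be the resulting value of $\ell_{k+1}$. Each $c_j$ is a nonzero linear function of the coefficients of $\ell_{k+1}$. By Lemma~\ref{lem:peaks}(i) we may perturb these coefficients, keeping the peaks, so that every $c_j\ne0$.

Write $h_j=\eps^ju_j$. Let $(z,h)$ be the Euclidean projection of a standard normal vector $(G,E)$ onto the cone given by the $2k$ inequalities $u_j\ge\pm\ell_j(z,u_1,\ldots,u_{j-1})$. Fix $(G,E)$ with all $E_j\ne0$, and let $\eps\to0$. The projection stays bounded and $h\ge0$. Let $\lambda_j\ge0$ be the sum of the two Lagrange multipliers of gate $j$. Stationarity in $u_j$ and $z$ gives
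\[
\eps^j(h_j-E_j)=\lambda_j+O\Big(\sum_{i>j}\lambda_i\Big),\qquad z-G=O\Big(\sum_i\lambda_i\Big).
\]
By downward induction, $\lambda_j=\eps^j\{h_j-E_j+O(\eps)\}$, and so $z\to G$. If $E_j<0$, then eventually $\lambda_j>0$ and $u_j=|\ell_j|$. If $E_j>0$, then $h_j\ge E_j-O(\eps)$, so $u_j$ has exact order $\eps^{-j}$.

If all $E_j<0$, it follows that $\ell_{k+1}(z,u)\to g(G)$. Otherwise let $j$ be the largest index with $E_j>0$. Then $u_i/u_j\to0$ for $i<j$, and the later gates obey their recursion. Hence $\ell_{k+1}(z,u)/u_j\to c_j$ and $|\ell_{k+1}(z,u)|\to\infty$. The law of the linear functional $\ell_{k+1}(z,u)$ therefore converges vaguely to $2^{-k}$ times the law of $g(G)$, and has $r$ peaks with disjoint hulls for small $\eps$. Rescale the functional, and apply Lemmas~\ref{lem:lift} and \ref{lem:peaks}(i).
\end{proof}

\section{Proof of results in Section \ref{sec:number}}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
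Let $S=B\cup\{p\}$. Minimising over the coordinates outside $S$ replaces $W^{-1}$ and $\Sigma$ by their principal submatrices on $S$. The eigenvalue ratio is at most a finite $\kappa$ exactly when $cW^{-1}\preceq\Sigma\preceq c\kappa W^{-1}$ for some $c>0$, and principal submatrices inherit this property. So we may take $p=b+1$.

Now $\widehat\delta_B$ depends only on $\widetilde\delta_B$, and $Y=\widetilde\delta_p-W_{pp}^{-1}W_{pB}(\widehat\delta_B-\widetilde\delta_B)$. Thus $Y$ is a function of $\widetilde\delta_B$ plus an independent nondegenerate normal variable, and has a smooth density. By \eqref{eq:cells} and (A2), its law given $\widetilde\delta\in R_C$ is log-concave, hence unimodal.
\end{proof}

Three of our examples use the sawtooth functions
\begin{equation}\label{eq:saw}
s_1(t)=|t|,\qquad s_j(t)=|s_{j-1}(t)-2^{b-j}|\quad(2\le j\le b).
\end{equation}
By induction, for $j\ge2$, the value $s_j(t)$ is the distance from $t$ to the set of odd multiples of $2^{b-j}$ in $(-2^{b-1},2^{b-1})$. All knots of these functions are integers in that interval, and each such integer $i$ is a zero of exactly one $s_j$. Near $i$, the earlier functions are affine, $s_j(t)=|t-i|$, and $s_l(t)=2^{b-l}-|t-i|$ for $l>j$.

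\begin{proof}[Proof of Theorem \ref{thm:peaks}(i)]
The upper bound follows from Lemmas~\ref{lem:basic} and \ref{lem:peaks}(iii). For the lower bound, let $r=2^b$ and
\[
g(t)=\frac12\Big\{(r+1)t-\sum_{j=1}^b2^{b-j}s_j(t)\Big\}.
\]
The leftmost slope of $g$ is $r$. At each of the $r-1$ knots, the slope falls by $2^{b-j}-\sum_{l>j}2^{b-l}=1$. So $g$ is increasing, with slopes $r,r-1,\ldots,1$.

For $d>0$, consider the $b$-gate function $z\mapsto g(z/d-r/2)$. Its knots are $z=kd$ for $1\le k<r$. Number its pieces $0,\ldots,r-1$ from the left. At the image of a point $z$ in piece $k$, the density of $g(Z/d-r/2)$ is $d\,\phi(z)/(r-k)$.

For $1\le k<r$, take short intervals just before the image of $kd$, just after it, and around the image of $(k+1/2)d$. They form a peak if
\[
\frac{\phi(kd)}{r-k}>\frac{\phi(kd)}{r-k+1}+\frac{\phi\{(k+1/2)d\}}{r-k},
\quad\text{that is,}\quad
\frac1{r-k+1}>e^{-(k+1/4)d^2/2}.
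\]
This holds for all $k$ when $d$ is large. Short intervals around the images of $-d/4$, $0$ and $d/4$ then give one more peak, and the $r$ hulls are disjoint. Lemmas~\ref{lem:gates} and \ref{lem:peaks}(i), followed by a rescaling of $Y$ to make $\Sigma_{pp}=1$, complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peaks}(ii) and (iv)]
The normal law has a peak, so only bounds exceeding one need proof. By Lemmas~\ref{lem:gates} and \ref{lem:gates2}, it suffices to find, for each $m\ge1$, a homogeneous $(m+3)$-gate function of $G$ whose law has $r=2^{m-1}$ peaks with disjoint hulls.

Use three gates to form $x=|G_1|$ and $y=|G_2|+|G_3|$. Fix $\rho>1$ and put $t=\log_\rho(x/y)$. Let $t_0=t$ and $t_j=|t_{j-1}-d_j|$, where $d_1=-2^{m-1}$ and $d_j=2^{m-j}$ for $2\le j\le m$. Define
\[
(x_j,y_j)=\sqrt{xy}\,(\rho^{t_j/2},\rho^{-t_j/2}).
\]
Then $(x_0,y_0)=(x,y)$, and $x_j,y_j$ are the maximum and minimum of $\rho^{-d_j/2}x_{j-1}$ and $\rho^{d_j/2}y_{j-1}$. Each step therefore uses one homogeneous gate. By \eqref{eq:saw} with $m$ in place of $b$, we have $t_m=\min_{1\le j\le r}|t+2j-1|$. Consequently
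\[
Y_\rho:=\rho^{-1/2}x_m=y\rho^{(t+t_m-1)/2}=\min_{1\le j\le r}\max(\rho^{j-1}x,\ \rho^{-j}y).
\]

Fix $1\le k\le r$ and $\tau>0$. The event $\{\rho^kY_\rho\le\tau\}$ is the union over $j$ of the events $\{x\le\tau\rho^{1-j-k},\ y\le\tau\rho^{j-k}\}$. Since $\pr(x\le u)\le u$ and $\pr(y\le u)\le u^2$, each event with $j\ne k$ has probability $O(\rho^{-2k})$. Hence
\[
\rho^{2k-1}\pr(\rho^kY_\rho\le\tau)\to\sqrt{2/\pi}\,\Psi(\tau)\quad(\rho\to\infty),
\qquad\Psi(\tau)=\tau\pr(y\le\tau).
\]
The derivative $\Psi'$ is continuous, and tends to $0$ at $0$ and to $1$ at infinity. It exceeds $1$ somewhere, because $\Psi(\tau)-\tau$ is negative and tends to $0$ at infinity. So the measure $d\Psi$ has a peak with compact hull $H\subset(0,\infty)$. By Lemma~\ref{lem:peaks}(i), for large $\rho$ the law of $Y_\rho$ has peaks with the disjoint hulls $\rho^{-k}H$, $1\le k\le r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:peaks}(iii)]
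We first count the Gale sets, including $\emptyset$ and $B$. Their indicator strings consist of an optional initial $1$, a concatenation of blocks $0$ and $11$, and an optional final $1$. This decomposition is unique, except that the string of ones has two. There are $\mathsf F_{l+1}$ concatenations of length $l$. With $\mathsf F_0=0$, the number of Gale sets is therefore
\[
\mathsf F_{b+1}+2\mathsf F_b+\mathsf F_{b-1}-1=\mathsf F_{b+3}-1 .
\]

Let $a_{ij}=i^j-b^{-1}\sum_{l=1}^bl^j$ for $i,j\in B$. The centring puts the origin inside each of the polytopes in (A5). Thus, for each Gale set $S$ of size $1\le k<b$, the equations
\[
\sum_{j\le k}a_{ij}x_j=1\qquad(i\in S)
\]
have a unique solution $x^S\in\R^k$, and $\sum_{j\le k}a_{ij}x^S_j<1$ for $i\notin S$. These properties survive small perturbations of $(a_{ij})$. We perturb so that they also hold for $S=B$, and so that the first coordinates $x^S_1$ are nonzero and distinct.

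To see that this is possible, regard $x_1^S$ as a rational function of the matrix. It involves only the rows in $S$. It depends on each of those rows, since it equals $1/c$ when that row is $(c,0,\ldots,0)$ and the others are generic. These rational functions are therefore nonzero and distinct, and a generic perturbation suffices.

For positive $\eps_1,\ldots,\eps_b$, let
\[
K_k=\Big\{x\in\R^k:\sum_{j\le k}\eps_ja_{ij}x_j\le1,\ i\in B\Big\}.
\]
Let $\mu_k$ be the law of the first coordinate of $\Pi_{K_k}(G)$, and let $\mu_0=N(0,1)$. Each Gale set $S$ of size $k$ gives a vertex of $K_k$. The normal cone at a vertex has interior points, so $\mu_k$ has an atom at $x_1^S/\eps_1$. Moreover, $\mu_k\to\mu_{k-1}$ as $\eps_k\to0$ with the earlier $\eps_j$ fixed. Indeed, the origin satisfies all constraints strictly, so $K_k\to K_{k-1}\times\R$, with $K_1\to\R$, and (A4) applies.

Start with a peak of $\mu_0$ whose hull lies in $[-3,3]$. Take $\eps_1$ so small that it is also a peak of $\mu_1$ and all $|x_1^S|/\eps_1>3$. At stage $k$, take $\eps_k$ so small that all earlier peaks persist in $\mu_k$. Then use Lemma~\ref{lem:peaks}(ii) to add a peak near each $x_1^S/\eps_1$ with $|S|=k$. We place these peaks in pairwise disjoint neighbourhoods of the points $x_1^S/\eps_1$, fixed once $\eps_1$ is chosen and disjoint from $[-3,3]$. At the end, $\mu_b$ has one peak for each Gale set. Apply Lemma~\ref{lem:lift} with $W=\Sigma=I$, and then Lemma~\ref{lem:peaks}(i).
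\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Let $\sigma=\pm1$ be the slope of $s_b$ on $(0,1)$, and define
\begin{equation}\label{eq:stair}
g(z)=\tfrac12\{z+\sigma2^{2-b}s_b(2^{b-2}z)\}.
\end{equation}
This $b$-gate function has $2^b$ pieces with slopes alternating between $0$ and $1$, and $g'(0+)=1$. By Lemma~\ref{lem:gates}, the law of $g(Z)-g(0)$ lies in the weak closure of $\F_b(\infty)$. The flat pieces give $2^{b-1}$ distinct atoms.

Since $s_b$ is even, $z\mapsto-z$ exchanges flat and rising pieces. The parts of the flat pieces within $[-2,2]$ therefore have total probability $1/2-\Phi(-2)>0.47$. Each has probability at most $2^{2-b}\phi(0)<1.6\times2^{-b}$. Deleting $2^{b-3}$ atoms leaves mass greater than $0.27$, and Lemma~\ref{lem:peaks}(iv) gives the first claim.

For the second claim, let $d=\lfloor b/2\rfloor$ and project $G$ onto $[-\eta,\eta]^d$. A generic unit linear functional of the projection has $2^d$ atoms, each of mass at least $\Phi(-\eta)^d$. For small $\eta$, any half of them have total mass above $1/4$. Apply Lemmas~\ref{lem:lift} and \ref{lem:peaks}(iv).
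\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
By (A5), $V_b$ is the largest number of Gale sets of any one size $1\le k<b$. Hence $(\mathsf F_{b+3}-3)/(b-1)\le V_b\le\mathsf F_{b+3}$, which gives the growth rate. The function \eqref{eq:stair} attains $2^{b-1}$ atoms. To attain $V_b$, project $G$ onto an extremal polytope containing the origin, take a generic unit linear functional, and apply Lemma~\ref{lem:lift}. For the upper bounds, let $\mu_n\in\F_b(\kappa)$ converge weakly to $\mu$, and take $p=b+1$.

\emph{The case $\kappa=\infty$.} In the $n$th problem, write $\delta_p^{(C)}=a_{n,C}+v_{n,C}^\top G$, where $\widetilde\delta=\Sigma^{1/2}G$. Pass to a subsequence along which each $\pr(\widetilde\delta\in R_C)$ converges, and each $(a_{n,C},v_{n,C})$ either converges or diverges in norm. Call $C$ \emph{flat} if the limiting probability is positive and $(a_{n,C},v_{n,C})\to(a_C,0)$ for some $a_C$. Unless $C$ is flat with $a_C=a$, we have
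\[
\lim_{\eta\to0}\limsup_n\pr(\widetilde\delta\in R_C,\ |\delta_p^{(C)}-a|<\eta)=0 .
\]
By \eqref{eq:cells}, every atom of $\mu$ is therefore $a_C$ for some flat $C$.

Let $1\notin C$ and $C'=C\cup\{1\}$. The point $\delta^{(C)}$ is the projection of $\delta^{(C')}$ onto a hyperplane within the affine space that defines $\delta^{(C')}$. So $\delta_p^{(C')}-\delta_p^{(C)}$ is a nonrandom multiple of $\Delta=\delta_1^{(C')}-\xi_1$. On $R_{C'}$ we have $\Delta>0$. On $R_C$ we have $\Delta\le0$, since otherwise a short step from $\delta^{(C)}$ towards $\delta^{(C')}$ would be feasible and would lower the objective. Thus $\delta_p^{(C')}-\delta_p^{(C)}$ is nonnegative on one of these sets and nonpositive on the other. If both $C$ and $C'$ are flat, its constant limit $a_{C'}-a_C$ must vanish. Each of the $2^{b-1}$ pairs $\{C,C'\}$ thus contributes at most one atom.

\emph{The case $\kappa<\infty$.} After a linear change of variables, $\mu_n$ is the law of $v_n^\top\Pi_{K_n}(\Sigma_n^{1/2}G)$. Here $I\preceq\Sigma_n\preceq\kappa I$, $v_n^\top\Sigma_nv_n=1$, and $K_n\ni0$ is an intersection of $b$ half-spaces. By (A4), along a subsequence $v_n\to v$, $\Sigma_n\to\Sigma$ and $K_n\to K$. Projections are $1$-Lipschitz, so $\mu$ is the law of $v^\top\Pi_K(\Sigma^{1/2}G)$. Let $H$ be the orthogonal complement of the largest subspace contained in $K$, and let $K'=K\cap H$.

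We claim that each atom $a$ of $\mu$ equals $v^\top e$ for an extreme point $e$ of $K'$. The Lipschitz function $v^\top\Pi_K$ equals $a$ on a set of positive Lebesgue measure, so its gradient vanishes at some point $x$ of that set. Let $F$ be the face of $K$ with $\Pi_K(x)$ in its relative interior. For small $d$ parallel to $F$, we have $\Pi_K(x+d)=\Pi_K(x)+d$, whence $v^\top d=0$. So $v^\top e=a$ for all $e\in F$. The set $F\cap H$ is a nonempty closed face of $K'$ containing no line. It therefore contains an extreme point of $K'$, which proves the claim.

By (A4), $K_n'=K_n\cap H\to K'$. Given an extreme point $e$ of $K'$, choose $e_n\in K_n'$ tending to $e$, and a cube $Q$ centred at $e$. For large $n$, the point $e_n$ is a convex combination of $p+1$ vertices of $K_n'\cap Q$. Along a subsequence the weights converge, and these vertices converge to points of $K'$. As $e$ is extreme, one of the limits is $e$. That vertex is eventually interior to $Q$, and so is a vertex of $K_n'$. Applying this to any finite set of extreme points, we see that their number is at most the number of vertices of some $K'_n$.

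It remains to show that a polyhedron $\{x\in\R^d:a_j^\top x\ge\xi_j,\ j\in B\}$, possibly unbounded, has at most $V_b$ vertices. Suppose that it has a vertex, and consider the linear forms $a_j^\top x-\xi_jt$ on $\R^{d+1}$. If they have rank $d$, then at any vertex all constraints are tight, so the vertex is unique. If they have rank $d+1$, their nonnegativity defines a cone over a polytope with at most $b$ facets. Distinct vertices $x$ then give distinct extreme rays through $(x,1)$.
\end{proof}

\section{Proof of results in Section \ref{sec:shape}}

Let $\varrho=(\kappa-1)/(\kappa+1)$ and $L=L_\kappa$, so that $1-\varrho^2=L^{-2}$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
We begin with the upper bound. Write $\nu\in\D_A$ as the law of $LT(Z)$, where $T$ is nondecreasing and $1$-Lipschitz with $|T(0)|\le A$. Let $t_0>0$ solve $\E(Z-t_0)_+=t_0$, and put
\[
m=\lfloor b/2\rfloor,\qquad M=t_0\sqrt m,\qquad J=\lfloor M^{3/2}\rfloor .
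\]
Since $N(0,1)\in\F_b^0(\kappa)$ is within distance $L(A+2)$ of $\nu$, we may assume that $b$ exceeds a threshold depending only on $A$. In particular we assume $M\ge\max(16,A^2)$ and $m+2J+3\le b$.

\emph{Step 1: the penalty.} For $|j|\le J$, let $z_j=j/M$, $u_j=T(z_j)$ and $\alpha_j=z_j-u_j$. Both $u_j$ and $\alpha_j$ are nondecreasing in $j$ and at most $2\sqrt M$ in absolute value. Let $f$ be the continuous function with $f(0)=0$ whose slope is $\alpha_j$ on $(u_j,u_{j+1})$, is $\alpha_{-J}$ to the left of $u_{-J}$, and is $\alpha_J$ to the right of $u_J$. Then $f$ is convex and $\alpha_j\in\partial f(u_j)$. With $\beta_j=\alpha_ju_j-f(u_j)$,
\[
f(u)=\max_{|j|\le J}(\alpha_ju-\beta_j),\qquad0\le\beta_j\le8M .
\]
Let $S(z)$ be the unique $u$ with $z-u\in\partial f(u)$. Both $S(z)$ and $z-S(z)$ are nondecreasing, and $S(z_j)=T(z_j)$. It follows that
\begin{equation}\label{eq:ST}
\E|S(Z)-T(Z)|\le M^{-1}+\E(|Z|-z_J)_+=O(M^{-1}).
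\end{equation}

\emph{Step 2: the cone.} Let $Z,G_0,G_1,\ldots,G_m$ be independent standard normal variables. Let $(x,w,y_1,\ldots,y_m)$ be their Euclidean projection onto the cone
\begin{equation}\label{eq:cone}
y_i\ge0\quad(i\le m),\qquad w-r\ge\frac{\alpha_jx}M-\frac{\beta_jr}{M^2}\quad(|j|\le J),
\qquad\text{where }r=\frac1{\sqrt m}\sum_{i=1}^my_i .
\end{equation}
Let $\lambda$ be the sum of the Lagrange multipliers of the second group of constraints. Let $(\alpha,\beta)$ be the average of the $(\alpha_j,\beta_j)$ weighted by those multipliers, or $(\alpha_0,\beta_0)$ if $\lambda=0$. Put $\tau=1-\beta/M^2\in[1-8/M,1]$. The optimality conditions give
\[
x=Z-\frac{\lambda\alpha}M,\qquad w=G_0+\lambda,\qquad r=\rho(\tau\lambda),
\qquad\text{where }\rho(s)=\frac1{\sqrt m}\sum_{i=1}^m\Big(G_i-\frac s{\sqrt m}\Big)_+ .
\]
The function $\rho$ is nonincreasing and $1$-Lipschitz. By the choice of $t_0$, the variable $\zeta=\rho(M)-M$ has mean $0$ and variance at most $1$.

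\emph{Step 3: the multiplier is nearly constant.} Holding $\alpha$ and $\tau$ fixed, define
\[
H(s)=G_0+s-\tau\rho(\tau s)-\frac{\alpha Z}M+\frac{s\alpha^2}{M^2}.
\]
Then $H(s)-s$ is nondecreasing, and $H(\lambda)=w-\tau r-\alpha x/M$. By complementary slackness, either $H(\lambda)=0$, or $\lambda=0$ and $H(0)\ge0$. In both cases $|\lambda-M|\le|H(M)|$. We have $\alpha^2/M\le4$, $|\alpha|/M\le1/2$ and
\[
|M-\tau\rho(\tau M)|\le2(1-\tau)M+|\zeta|\le16+|\zeta| .
\]
Thus $|\lambda-M|\le20+|Z|+|G_0|+|\zeta|$. Also $|r-M|\le|\zeta|+|\tau\lambda-M|\le|\zeta|+|\lambda-M|+8$. Altogether,
\begin{equation}\label{eq:D}
\max(|\lambda-M|,|r-M|)\le D:=28+|Z|+|G_0|+2|\zeta|,\qquad\E D^2\le32^2 .
\end{equation}

\emph{Step 4: the cone acts as the penalty.} Suppose first that $D\le M/2$. Then $a=r/M$ and $l=\lambda/M$ lie in $[1/2,3/2]$. With $u=x/a$, the second group of constraints in \eqref{eq:cone} reads $w-r\ge rM^{-2}(\alpha_ju-\beta_j)$. Every index with a positive multiplier therefore attains the maximum defining $f(u)$, and so $\alpha\in\partial f(u)$. Hence
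\[
u=S(u+\alpha),\qquad Z=au+l\alpha .
\]
Since $S(z)$ and $z-S(z)$ are nondecreasing, $u-S(0)$ and $\alpha+S(0)$ do not have opposite signs. Using $|S(0)|\le A$ and $|a-l|\le1$, we obtain
\[
|Z|+A\ge|Z-(a-l)S(0)|=a|u-S(0)|+l|\alpha+S(0)|\ge\tfrac12(|u|+|\alpha|)-A .
\]
As $S$ is $1$-Lipschitz, \eqref{eq:D} now gives
\[
|x-S(Z)|\le|x-u|+|u+\alpha-Z|\le\frac{2D}M(|u|+|\alpha|)\le\frac{8AD^2}M .
\]
If instead $D>M/2$, then $\lambda\le3D$, and
\[
|x-S(Z)|\le2|Z|+A+\tfrac32D\le4AD\le\frac{8AD^2}M .
\]
Taking expectations and using \eqref{eq:ST}, we find that $\E|x-T(Z)|=O(A/M)$.

\emph{Step 5: the factor $L$.} Append a variable $x'$ constrained by $x'\ge0$ and $-x'\ge0$. Give it a standard normal datum $Z'$ such that $(Z,Z')$ is Gaussian with correlation $\varrho$ and is independent of the $G_i$. Keep $W=I$. The covariance matrix has eigenvalues $1$ and $1\pm\varrho$, so the eigenvalue ratio is $\kappa$. The variable $L(Z-\varrho Z')$ has variance one. The projection has $x'=0$ and the same $x$ as before, so the functional $L(x-\varrho x')$ equals $Lx$. We have used at most $b$ constraints, and Lemma~\ref{lem:lift} proves the upper bound.

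\emph{The lower bound.} Let $\nu$ be the law of $L\min(Z,1)$. It belongs to $\D_A$ and has an atom of mass $\Phi(-1)>0.15$ at $L$. Let $Y$ have a law in $\F_b^0(\kappa)$, with $p=b+1$. Since $\xi=0$, the variable $Y$ is a positively homogeneous function of $G\sim N(0,I_p)$. So it is the product of $|G|$ and an independent variable. By Stirling's lower bound, the density of $\log|G|$ is at most
\[
\frac{2(p/2)^{p/2}e^{-p/2}}{\Gamma(p/2)}\le\sqrt{p/\pi}.
\]
For $\eta=1/(40\sqrt p)$, it follows that
\[
\pr(|Y-L|\le L\eta)\le\sqrt{p/\pi}\,\log\frac{1+\eta}{1-\eta}\le3\eta\sqrt{p/\pi}<0.05 .
\]
Under any coupling with $Y'\sim\nu$ we therefore have $\pr(|Y-Y'|>L\eta)\ge0.1$. Thus $\E|Y-Y'|\ge L/(400\sqrt p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:closure}]
Let $\kappa<\infty$. We first show that $\F_b(\kappa)\subseteq\D(L)$. Change variables so that $\Sigma=I$, and scale $W$ to have eigenvalues in $[1-\varrho,1+\varrho]$. Then $Y=v^\top\Pi(G)$, where $|v|=1$ and $\Pi$ is the projection onto a closed convex set in the metric $W$.

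For points $g$ and $g'$, put $u=\Pi(g)-\Pi(g')$ and $w=g-g'-u$. Adding the first-order optimality conditions at the two points gives $u^\top Ww\ge0$. Hence $u^\top w\ge u^\top(I-W)w\ge-\varrho|u||w|$, and
\[
|g-g'|^2\ge|u|^2-2\varrho|u||w|+|w|^2\ge(1-\varrho^2)|u|^2 .
\]
So $Y$ is an $L$-Lipschitz function of $G$. Let $T(z)=\inf\{y:\pr(Y\le y)\ge\Phi(z)\}$. Then $T$ is nondecreasing, and $T(Z)$ has the law of $Y$. By (A1), $\pr\{Y\le T(z)+Lt\}\ge\Phi(z+t)$ for $t\ge0$. This means that $T(z+t)\le T(z)+Lt$, as required.

The set $\D(L)$ is weakly closed. Indeed, if $T_n(Z)$ converges in law, then the medians $T_n(0)$ are bounded, and a subsequence of $T_n$ converges locally uniformly to a nondecreasing $L$-Lipschitz function. Conversely, each law in $\D(L)$ belongs to some $\D_A$. By Theorem~\ref{thm:rate}, it lies in the closure of $\bigcup_b\F_b^0(\kappa)$.

For $\kappa=\infty$, note that every law is that of $T(Z)$ for a nondecreasing $T$. Such a $T$ is an almost everywhere limit of nondecreasing Lipschitz functions, and $L_\kappa\to\infty$ as $\kappa\to\infty$.
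\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:interval}]
By Theorem~\ref{thm:closure}, $Y$ has the law of $T(Z)$, where $y_0=T(0)$ and $|T(Z)-y_0|\le L|Z|$. This gives both inequalities. They cannot be improved, because $N(0,L^2)$ is a weak limit of laws in $\bigcup_b\F_b^0(\kappa)$. Along such a sequence the medians converge to $0$, and the limit inferior of the variances is at least $L^2$.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, D. W. K. (1999). Estimation when a parameter is on a boundary. \emph{Econometrica} 67.

Barnabani, M. (2008). Marginal distributions of maximum-likelihood estimator when one or two components of the true parameter are on the boundary of the parameter space. Working Paper 2008/11, Dipartimento di Statistica, Universit\`a di Firenze.

Baryshnikov, Y. and Ghrist, R. (2011). Unimodal category and topological statistics. \emph{Proc. NOLTA}.

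Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26.

Bickel, P. J. and Lehmann, E. L. (1979). Descriptive statistics for nonparametric models IV. Spread. In \emph{Contributions to Statistics: H\'ajek Memorial Volume}.

Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30.

Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} 25.

Fathi, Y. (1979). Computational complexity of LCPs associated with positive definite symmetric matrices. \emph{Math. Program.} 17.

Freyberger, J. and Kappenberg, J. (2026). Minimax choice of projection geometry under linear inequality constraints. arXiv:2609.32725.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation. \emph{Ann. Statist.} 22.

Goldstein, L., Nourdin, I. and Peccati, G. (2017). Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula. \emph{Ann. Appl. Probab.} 27.

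Han, Q., Sen, B. and Shen, Y. (2022). High dimensional asymptotics of likelihood ratio tests in the Gaussian sequence model under convex constraints. \emph{Ann. Statist.} 50.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49.

Lee, J., Bhattacharya, A. and Subba Rao, S. (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.

Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. \emph{Proc. ICML}.

McMullen, P. (1970). The maximum numbers of faces of a convex polytope. \emph{Mathematika} 17.

Moreau, J. J. (1965). Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France} 93.

Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.

Rockafellar, R. T. and Wets, R. J.-B. (1998). \emph{Variational Analysis}. Springer.

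Rueda, C. and Salvador, B. (1995). Reduction of risk using restricted estimators. \emph{Comm. Statist. Theory Methods} 24.

Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} 82.

Shinozaki, N. and Chang, Y.-T. (1999). A comparison of maximum likelihood and best unbiased estimators in the estimation of linear combinations of positive normal means. \emph{Statist. Decisions} 17.

Sudakov, V. N. and Tsirelson, B. S. (1978). Extremal properties of half-spaces for spherically invariant measures. \emph{J. Soviet Math.} 9.

Telgarsky, M. (2016). Benefits of depth in neural networks. \emph{Proc. COLT}.

Xie, X. and Seung, H. S. (2003). Equivalence of backpropagation and contrastive Hebbian learning in a layered network. \emph{Neural Comput.} 15.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94.

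Ziegler, G. M. (1995). \emph{Lectures on Polytopes}. Springer.

\endgroup
\end{document}
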